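\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb,cite}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fq}{\mathfrak{q}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Exact cooling of an analytic body by a uniform external temperature and a time-dependent heat transfer coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
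We study the heat equation in a bounded domain $\Omega\subset\R^n$, $n\geq 2$, with the Robin condition $-\partial u/\partial n=\alpha(t)(u-b(t))$, in which the heat transfer coefficient $\alpha$ and the external temperature $b$ depend on time only. When $\alpha$ is constant, one real control cannot bring every initial temperature to equilibrium in finite time. We prove that, after a small modulation of $\alpha$, symmetry is the only obstruction. Let the boundary be connected and real-analytic, and let $n=2$ or $3$. For each $T>0$ there is a smooth $\alpha$, independent of the data and arbitrarily close to a given positive constant, such that an initial temperature can be driven exactly to a constant at time $T$ by a bounded $b$ if and only if it is invariant under the isometries of $\Omega$. In particular, such a body without symmetries is null controllable by one real control. The same holds for $n\geq4$ under a generic condition on the mean curvature, and an example shows that some condition is needed in high dimensions. For mixed boundary conditions we also prove null controllability by a flux $\lambda(t)q_0$ supported in a small analytic part of the Robin boundary on which curvature invariants give local coordinates.
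\end{abstract}

\textbf{keywords:} Parabolic variational equalities, Null controllability, Scalar controls, Heat transfer coefficient, Mixed boundary conditions, Symmetry.

\section{Introduction}

Let $\Omega$ be a bounded domain in $\R^n$, $n\geq2$. Its boundary $\Gamma$ is of class $C^\infty$ and is split into two disjoint measurable parts $\Gamma_1$ and $\Gamma_2$, where $\Gamma_1$ has positive measure and $\Gamma_2$ may be empty. Given $T>0$ and $\alpha\in C^1[0,T]$, we study the heat conduction problems $S^b$ and $S^\lambda$:
\begin{equation}\label{Sb}
\frac{\partial u}{\partial t}-\Delta u=0\ \text{ in }\Omega,\qquad
-\frac{\partial u}{\partial n}\Big|_{\Gamma_1}=\alpha(t)(u-b(t)),\qquad
\frac{\partial u}{\partial n}\Big|_{\Gamma_2}=0,\qquad u(0)=u_0,
\end{equation}
\begin{equation}\label{Sl}
\frac{\partial u}{\partial t}-\Delta u=0\ \text{ in }\Omega,\qquad
-\frac{\partial u}{\partial n}\Big|_{\Gamma_1}=\alpha(t)u+\lambda(t)q_0,\qquad
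\frac{\partial u}{\partial n}\Big|_{\Gamma_2}=0,\qquad u(0)=u_0.
\end{equation}
Here $u$ is the temperature, $\alpha$ the heat transfer coefficient, $b$ the external temperature, $q_0\in L^2(\Gamma_1)$ a fixed flux profile and $\lambda$ its intensity. The functions $\alpha$, $b$ and $\lambda$ depend on time alone. For a constant $b_*$, the function $u$ solves (\ref{Sb}) if and only if $u-b_*$ solves (\ref{Sl}) with $q_0=1$, $\lambda=-\alpha(b-b_*)$ and initial value $u_0-b_*$.

For $u_0\in H$ and $\lambda\in L^2(0,T)$, the solution of (\ref{Sl}) is the unique solution \cite{DL} of the variational equality
\begin{equation}\label{var}
\left\{\begin{array}{l}
u\in L^2(0,T;V),\qquad \dot u\in L^2(0,T;V'),\qquad u(0)=u_0,\\[2pt]
\langle\dot u(t),v\rangle+a_{\alpha(t)}(u(t),v)=-\lambda(t)(q_0,v)_Q\qquad\forall v\in V,
\end{array}\right.
\end{equation}
where
\[
H=L^2(\Omega),\qquad V=H^1(\Omega),\qquad Q=L^2(\Gamma_1),\qquad
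a_\alpha(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx+\alpha(u,v)_Q .
\]
We pose the following \emph{real boundary} control problems:
\begin{align}
&\text{find}\quad b\in L^\infty(0,T)\quad\text{such that the solution of (\ref{Sb}) satisfies}\quad u(T)=b_*,\label{Pb}\\
&\text{find}\quad \lambda\in L^\infty(0,T)\quad\text{such that the solution of (\ref{Sl}) satisfies}\quad u(T)=0.\label{Pl}
\end{align}
The coefficient $\alpha$ is to be chosen once, before $u_0$ is known.

In \cite{BGT}, continuing \cite{GT,MT}, Bollo, Gariboldi and Tarzia studied optimal heat fluxes on $\Gamma_2$ for constant $\alpha$, and their limit as $\alpha\to\infty$. They also examined fluxes $\lambda q_0$ governed by one real parameter, and the exponential approach of the temperature to a steady state. This suggests asking how much the real parameters of the model can achieve when they vary in time, and in particular whether they can produce equilibrium in finite time. Controls that are arbitrary functions of $(x,t)$ can do so \cite{LR,FI,FGGP}, and so can one real control in dimension one \cite{FR}. For $n\geq2$ and constant $\alpha$, one real control cannot, because the reciprocals of the eigenvalues are not summable. This is the classical M\"untz obstruction, recalled in Proposition \ref{obstr}.

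In \cite{Bo}, approximate controllability by a spatially uniform source is studied for generic domains. Moving actuators are treated in \cite{Kh}. In \cite{ACU}, exact controllability by a scalar bilinear control is deduced from null controllability of a linear problem with one real control. In \cite{DPU}, finitely many bilinear controls with non-constant profiles give approximate controllability between states of the same sign on tori of any dimension, and exact controllability to the ground state in dimension one. We know of no earlier null controllability theorem for (\ref{Sb}) or (\ref{Sl}) with $n\geq2$.

Our main result is Theorem \ref{main}. \emph{Let $\Gamma_1$ be a real-analytic connected component of $\Gamma$, and suppose that the group $G$ of Euclidean isometries of $\Gamma_1$ preserves $\Omega$, which is automatic if $\Gamma_2=\emptyset$. If $n\geq4$, suppose also that the mean curvature has a critical point at which its Hessian has simple non-zero eigenvalues. Then for every $T>0$ there is a smooth $\alpha$, as close as we wish to a given positive constant, for which problem (\ref{Pb}) is solvable exactly when $u_0$ is $G$-invariant.} Neither $\alpha$ nor $b$ carries any spatial information. The points of the boundary are told apart by the curvature alone.

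The proof has three parts. The short time expansion of the boundary response consists of differential operators whose commutators are multiplications by curvature invariants. Short pulses of $\alpha$ then let us measure the moments of the boundary temperature against polynomials of degree $d$ in these invariants, at a cost $e^{Cd\log d}$. Finally, a determinant argument selects one sequence of pulses that works for all data. Generating new profiles by commutators is in the spirit of the saturation method \cite{AS,DPU}, and curvature terms are familiar from heat content asymptotics \cite{BG}. We also borrow the parameter trick of \cite{An,EPS}, the determinant doubling argument used for linear bandits \cite{APS}, and the time iteration of \cite{LR,Mi}.

Section 2 contains the two obstructions and the adjoint state. In Section 3 we obtain the short time expansion, and in Section 4 we estimate what one pulse can measure. In Section 5 we construct $\alpha$ and solve problem (\ref{Pl}) under a separation hypothesis on the curvature invariants. In Section 6 we verify this hypothesis for the domains described above, solve problem (\ref{Pb}), and give a counterexample in high dimension.

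\section{Obstructions and Adjoint State for the System $\mathbf{S^\lambda}$}

We first record what cannot be done, and then reduce (\ref{Pl}) to an estimate on the adjoint state.

Let $G$ be a compact group of isometries of $\R^n$, possibly trivial, that preserves $\Omega$, $\Gamma_1$ and $q_0$. We denote by $H_G$ the space of $G$-invariant functions in $H$. Solutions of (\ref{var}) that start in $H_G$ remain there. We fix a constant $\alpha_0>0$. The form $a_{\alpha_0}$ is coercive on $V$, and we denote by $A$ its self-adjoint operator in $H$.

\begin{prop}\label{obstr}
(i) If $\alpha\in C^1[0,T]$ and $u(T)=0$ for some $\lambda\in L^2(0,T)$, then $u_0\in H_G$.

(ii) If $\alpha\equiv\alpha_0$ and $G$ is finite, there is $u_0\in H_G$ such that $u(T)\neq0$ for every $\lambda\in L^2(0,T)$.
\end{prop}

\begin{proof}
(i) For $R\in G$, the function $u-u\circ R$ solves (\ref{var}) with $\lambda=0$ and vanishes at time $T$. Backward uniqueness holds for symmetric parabolic forms that are $C^1$ in time \cite{LM}. Hence $u_0=u_0\circ R$.

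(ii) Let $(e_j)$ be an orthonormal basis of $H_G$ with $Ae_j=\mu_je_j$ and $\mu_j$ non-decreasing. The min-max principle, applied on a small ball whose images under $G$ are disjoint, gives $\mu_j\leq Cj^{2/n}$. Thus $\sum1/\mu_j=\infty$. Suppose that each $e_i$ is driven to zero by some $\lambda_i$, and put $\Lambda_i(z)=\int_0^T\lambda_i(t)e^{-z(T-t)}dt$. Then
\[
(q_0,e_j)_Q\,\Lambda_i(\mu_j)=\delta_{ij}e^{-\mu_iT}.
\]
It follows that no $(q_0,e_j)_Q$ is zero and that the $\mu_j$ are distinct. So $\Lambda_1$ is a non-zero bounded holomorphic function in the right half-plane that vanishes at $\mu_2,\mu_3,\dots$ This contradicts the Blaschke condition.
\end{proof}

Write $\alpha(T-t)=\alpha_0+\beta(t)$. The adjoint state, with time reversed, is the solution of
\begin{equation}\label{adj}
\langle\dot p(t),v\rangle+a_{\alpha_0+\beta(t)}(p(t),v)=0\quad\forall v\in V,\qquad p(0)=p_0 .
\end{equation}
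With $\gamma:V\to Q$ the trace operator, we always write
\[
f(t)=\gamma p(t),\qquad y(t)=(q_0,f(t))_Q .
\]

\begin{lem}\label{dual}
Suppose that
\begin{equation}\label{obs}
\|p(T)\|_H\leq C_T\|y\|_{L^1(0,T)}\qquad\forall p_0\in H_G .
\end{equation}
Then (\ref{Pl}) has a solution with $\|\lambda\|_{L^\infty}\leq C_T\|u_0\|_H$ for each $u_0\in H_G$.
\end{lem}

\begin{proof}
We have $(u(T),p_0)_H=(u_0,p(T))_H-\int_0^T\lambda(t)y(T-t)\,dt$. By (\ref{obs}), the map $y\mapsto(u_0,p(T))_H$ is a well defined functional of norm at most $C_T\|u_0\|_H$ on a subspace of $L^1(0,T)$. The Hahn--Banach theorem gives $\lambda$ such that $u(T)$ is orthogonal to $H_G$. Since $u(T)\in H_G$, it vanishes.
\end{proof}

The \emph{boundary response} is the operator $N(s)=\gamma e^{-sA}\gamma^*$ on $Q$. The trace inequality $\|\gamma v\|_Q^2\leq C\|v\|_H\|v\|_V$ gives, for $\operatorname{Re}s>0$,
\begin{equation}\label{Nbound}
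\|\gamma e^{-sA}\|_{H\to Q}\leq C(\operatorname{Re}s)^{-1/4},\qquad \|N(s)\|_{Q\to Q}\leq C(\operatorname{Re}s)^{-1/2},
\end{equation}
and both operators are holomorphic in $s$. Duhamel's formula yields the Volterra equation
\begin{equation}\label{volt}
f(t)=\gamma e^{-tA}p_0-N*(\beta f)(t),\qquad N*g(t)=\int_0^tN(t-s)g(s)\,ds .
\end{equation}

\section{Expansion of the Boundary Response when $\mathbf{s\rightarrow0}$}

In this section we prove that time averages of $f$ are analytic, and that suitable averages of $N(s)$ act on analytic functions as differential operators.

From now on, $\Sigma\subset\Gamma_1$ is a $G$-invariant open subset of $\Gamma$ on which $\Gamma$ is real-analytic, and $q_0$ is continuous with compact support $K\subset\Sigma$. Let $\cS=dn$ be the shape operator of $\Sigma$ for the outward normal, and let $\kappa=\tr\cS$ be the mean curvature. The algebra $\cF$ of \emph{curvature invariants} is the smallest real algebra of functions on $\Sigma$ that contains $1$ and $\kappa$ and is closed under
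\[
(\varphi,\varphi')\mapsto\nabla\varphi\cdot\nabla\varphi',\qquad(\varphi,\varphi')\mapsto\cS\nabla\varphi\cdot\nabla\varphi',
\]
where the gradients are tangential. Its elements are analytic and $G$-invariant.

We fix $\chi\in C_c^\infty(\Sigma)$ equal to $1$ near $K$. We cover its support by the interiors of finitely many closed balls, each lying in an analytic chart of $\Sigma$. For small $\delta>0$, we denote by $|g|_\delta$ the supremum of the holomorphic extensions of $g$ over the complex $\delta$-neighbourhoods of these balls. It is infinite if an extension does not exist. If $D$ has order at most two and holomorphic coefficients, Cauchy's inequalities give
\begin{equation}\label{cauchy}
|Dg|_{\delta'}\leq C(\delta-\delta')^{-2}|g|_\delta\qquad(0<\delta'<\delta).
\end{equation}

We also fix an integer $r\geq1$. Until Theorem \ref{flux}, $C$ and $c$ are positive constants that depend only on the geometry, $q_0$, $\alpha_0$ and $r$. The letter $m$ denotes an integer larger than such a constant, and
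\[
h=m^{-2n-13},\qquad L=(m+3)h .
\]

\begin{lem}\label{analytic}
There is $\delta>0$ such that, for $0<\tau\leq1$, $|\beta|\leq1$ and $\psi\in L^2(\tau,2\tau)$, the function $F=\int_\tau^{2\tau}\psi(t)f(t)\,dt$ satisfies
\[
|F|_\delta\leq e^{C/\tau}\|\psi\|_{L^2}\|p_0\|_H .
\]
\end{lem}

\begin{proof}
Let $x_1\in\Sigma$. Take coordinates $(x,\rho)$ near $x_1$, where $\rho$ is the distance to $\Gamma$ and $x$ is an analytic chart of $\Sigma$. The Euclidean metric has analytic coefficients in them. Let $\zeta$ be a smooth cut-off in this coordinate patch, equal to $1$ near $x_1$, and let $\vartheta(t)=\min(t/\tau,1)$. For small $\xi\in\R^{n-1}$, the map
\[
\Theta_{\xi,t}(x,\rho)=(x+\vartheta(t)\zeta(x,\rho)\xi,\ \rho),
\]
extended by the identity, is a diffeomorphism of $\overline\Omega$ that preserves $\Gamma_1$. Put $p_\xi(t)=p(t)\circ\Theta_{\xi,t}$. We test (\ref{adj}) with $(v/\mathcal J)\circ\Theta_{\xi,t}^{-1}$, where $\mathcal J$ is the Jacobian of $\Theta_{\xi,t}$. This gives $p_\xi(0)=p_0$ and
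\[
\langle\dot p_\xi,v\rangle+\int_\Omega\big(M_\xi\nabla p_\xi\cdot\nabla v+(B_\xi\cdot\nabla p_\xi)v\big)dx+(\alpha_0+\beta)(j_\xi p_\xi,v)_Q=0\qquad\forall v\in V.
\]
The coefficients are algebraic expressions in $\xi$, $\vartheta$, $\vartheta'$, the derivatives of $\zeta$, and the metric and its derivatives evaluated at $\Theta_{\xi,t}$. The factor $\vartheta'$ occurs only in $B_\xi$, and linearly. So the coefficients extend holomorphically, with values in $L^\infty$, to a complex ball $|\xi|\leq c$, on which $|M_\xi-I|\leq1/2$, $|B_\xi|\leq C/\tau$ and $|j_\xi|\leq C$.

For these complex $\xi$ the problem is well posed, and its solution depends holomorphically on $\xi$. Gronwall's inequality, with rate $C/\tau^2$ on an interval of length $2\tau$, gives $\|p_\xi\|_{L^2(0,2\tau;V)}\leq e^{C/\tau}\|p_0\|_H$. For small real $\xi$ and $x$ in a fixed ball $B$ around $x_1$ we have $F(x+\xi)=\int\psi(t)p_\xi(x,0,t)\,dt$. Cauchy's inequalities in $\xi$ then give
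\[
\|\partial^\nu F\|_{L^2(B)}\leq C^{|\nu|}\nu!\,e^{C/\tau}\|\psi\|_{L^2}\|p_0\|_H
\]
for every multi-index $\nu$. We conclude by the Sobolev embedding and a finite covering.
\end{proof}

To localize estimates we use exponential weights. For a non-empty compact set $Z\subset\Gamma$, put
\[
e_Z(x)=e^{-m^2\dist(x,Z)},\qquad\|g\|_Z=\|e_Zg\|_Q .
\]

\begin{lem}\label{weight}
(i) Let $|\arg k|\leq3\pi/8$ and $|k|\geq m^{5/2}$. If $w\in V$ and $(A+k^2)w=g_1+\gamma^*g_2$, with $g_1\in H$ and $g_2\in Q$, then
\[
\|\gamma w\|_Z\leq C|k|^{-1}\big(\|e_Zg_1\|_H+\|g_2\|_Z\big).
\]
(ii) For $0<s\leq m^{-5}$ we have $\|N(s)g\|_Z\leq Cs^{-1/2}\|g\|_Z$.
\end{lem}

\begin{proof}
(i) Put $v=e_Zw$ and $\|v\|_k^2=\|v\|_V^2+|k|^2\|v\|_H^2$, and test the equation with $e_Z^2\overline w$. The left side is $a_{\alpha_0}(v,\overline v)+k^2\|v\|_H^2$, plus an error of at most $C(m^2\|v\|_H\|v\|_V+m^4\|v\|_H^2)\leq Cm^{-1/2}\|v\|_k^2$. Since $|\arg k^2|\leq3\pi/4$, its modulus is at least $c\|v\|_k^2$. The trace inequality gives $|k|\|\gamma v\|_Q^2\leq C\|v\|_k^2$, and the assertion follows.

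(ii) We have
\begin{equation}\label{contour}
N(s)=\frac1{2\pi i}\int e^{s\zeta}\gamma(A+\zeta)^{-1}\gamma^*\,d\zeta,
\end{equation}
where the contour is the boundary of $\{|\zeta|\geq1/s,\ |\arg\zeta|\leq3\pi/4\}$. We apply (i) with $k^2=\zeta$, and use $\int|e^{s\zeta}||d\zeta|\leq C/s$.
\end{proof}

We fix $\delta$ as in Lemma \ref{analytic}, so small that the geometric coefficients in the next proof are holomorphic and bounded on the corresponding neighbourhoods. Let $c_j$ be the reciprocal of Euler's gamma function at $(j+1)/2$.

\begin{prop}\label{expansion}
There are differential operators $P_j$ on $\Sigma$, with analytic coefficients, such that for $0<s\leq m^{-10}$
\begin{equation}\label{exp}
\Big\|N(s)(\chi g)-\sum_{j=0}^{m-1}c_js^{(j-1)/2}\chi P_jg\Big\|_K\leq Cs^{-1}m^{-3m/2}|g|_{\delta/2}.
\end{equation}
Moreover $P_1=\kappa/2-\alpha_0$ and, modulo operators of order at most one,
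\begin{equation}\label{symbols}
P_2\equiv\tfrac12\Delta_\Sigma,\qquad P_3\equiv\big(\tfrac\kappa2-\alpha_0\big)\Delta_\Sigma+\tfrac12\operatorname{div}_\Sigma(\cS\nabla\,\cdot\,).
\end{equation}
\end{prop}

\begin{proof}
We construct a boundary layer in three steps.

\textbf{Step 1.} At the point $x-\rho n(x)$, with $0\leq\rho\leq\rho_0$ and $\rho_0$ small, the metric of the parallel hypersurface is given by $(I-\rho\cS)^2$. Hence
\[
\Delta=\partial_\rho^2-\sum_{i\geq0}\rho^i\kappa_i\,\partial_\rho+\sum_{i\geq0}\rho^iD_i,\qquad\kappa_i=\tr\cS^{i+1}.
\]
The $D_i$ are tangential operators of order at most two, with $D_0=\Delta_\Sigma$ and $D_1\equiv2\operatorname{div}_\Sigma(\cS\nabla\,\cdot\,)$. The function $\kappa_i$ and the coefficients of $D_i$ are bounded by $C^{i+1}$ in the norm $|\cdot|_\delta$. With $z=k\rho$ and $D_{-1}=0$,
\[
k^{-2}e^z(\Delta-k^2)(e^{-z}U)=(\partial_z^2-2\partial_z)U+\sum_{i\geq1}k^{-i}\cL_iU,\qquad
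\cL_i=z^{i-1}\kappa_{i-1}(1-\partial_z)+z^{i-2}D_{i-2}.
\]
Put $U_0=g$. For $j\geq1$, let $U_j(x,z)$ be the polynomial in $z$, of degree at most $j$, determined by
\begin{equation}\label{rec}
(2-\partial_z)\partial_zU_j=\sum_{i=1}^j\cL_iU_{j-i},\qquad U_j(x,0)=\partial_zU_j(x,0)-\alpha_0U_{j-1}(x,0).
\end{equation}
We define $P_jg=U_j(\cdot,0)$. Then $U_1=(\frac\kappa2(1+z)-\alpha_0)g$ and, modulo operators of order at most one applied to $g$,
\[
U_2\equiv\tfrac12(1+z)D_0g,\qquad(2-\partial_z)\partial_zU_3\equiv\big(\tfrac\kappa2-\alpha_0\big)D_0g+z(\kappa D_0+D_1)g .
\]
Thus $\partial_zU_3(\cdot,0)\equiv\frac12(\kappa-\alpha_0)D_0g+\frac14D_1g$, and (\ref{symbols}) follows.

\textbf{Step 2.} Assume $|g|_{\delta/2}=1$. For $U=\sum u_i(x)z^i$ and $j\leq m$, put $\|U\|_{(j)}=\sum i!\,|u_i|_{\delta_j}$, where $\delta_j=\frac\delta2-\frac{j\delta}{4m}$. In these norms the operators $\partial_z$, $\int_0^z$ and $(2-\partial_z)^{-1}$ have norm at most one. Multiplication by $z^i$ costs at most $m^i$ as long as the degrees do not exceed $m$. By (\ref{cauchy}),
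\[
\|\cL_iU_{j-i}\|_{(j)}\leq(Cm)^i\|U_{j-i}\|_{(j-i)}.
\]
Induction in (\ref{rec}) gives $\|U_j\|_{(j)}\leq(Cm)^j$, with a larger $C$. In particular, for $x\in\supp\chi$, the derivatives of $U_j$ of order at most two are bounded by $C(Cm)^j(1+|z|)^j$.

\textbf{Step 3.} Let $|\arg k|\leq3\pi/8$ and $|k|\geq m^5$, and put $w^\sharp=e^{-z}\sum_{j<m}k^{-1-j}U_j$. By (\ref{rec}),
\[
(\Delta-k^2)w^\sharp=e^{-z}\sum_{j<m}\sum_{i\geq m-j}k^{1-i-j}\cL_iU_j,\qquad
\Big(\frac{\partial w^\sharp}{\partial n}+\alpha_0w^\sharp\Big)\Big|_{\rho=0}=g+\alpha_0k^{-m}P_{m-1}g .
\]
The inner series is dominated by a geometric one of ratio $C(1+|z|)/|k|$, which is at most $1/2$ if $\rho_0$ is small. Also $|e^{-z}|\leq e^{-c|z|}$ and $(1+|z|)^me^{-c|z|}\leq(Cm)^m$. So both the interior and the boundary error are at most $(Cm)^{2m}|k|^{1-m}$.

Now let $w=\chi(x)\chi_1(\rho)w^\sharp$, where $\chi_1$ is smooth, equals $1$ on $[0,\rho_0/2]$ and vanishes near $\rho_0$. Derivatives of $\chi_1$ occur where $|z|\geq c|k|$, and contribute at most $(Cm)^{3m}|k|^{-m}$. Derivatives of $\chi$ contribute at most $(Cm)^{2m}$, on a set where $e_K\leq e^{-cm^2}$. By Lemma \ref{weight}(i),
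\[
\Big\|\gamma(A+k^2)^{-1}\gamma^*(\chi g)-\sum_{j<m}k^{-1-j}\chi P_jg\Big\|_K\leq(Cm)^{3m}\big(|k|^{1-m}+e^{-cm^2}\big)\leq m^{-3m/2}.
\]
We insert this in (\ref{contour}). Hankel's formula $\frac1{2\pi i}\int e^{s\zeta}\zeta^{-(j+1)/2}d\zeta=c_js^{(j-1)/2}$ then gives (\ref{exp}).
\end{proof}

\begin{cor}\label{algebra}
Multiplication by any $\varphi\in\cF$ is a non-commutative polynomial in $P_1,P_2,P_3$ with constant coefficients.
\end{cor}

\begin{proof}
We have $\kappa=2P_1+2\alpha_0$. By (\ref{symbols}),
\[
[[P_2,\varphi],\varphi']=\nabla\varphi\cdot\nabla\varphi',\qquad
[[P_3,\varphi],\varphi']=(\kappa-2\alpha_0)\nabla\varphi\cdot\nabla\varphi'+\cS\nabla\varphi\cdot\nabla\varphi' .\qedhere
\]
\end{proof}

\begin{lem}\label{extract}
For $\ell=1,2,3$ there is $w_\ell\in C^{2r+4}(\R)$, supported in $[0,h]$ and with $\|w_\ell\|_{C^{2r+4}}\leq m^C$, such that the operators $X_\ell=\int_0^hw_\ell(s)N(s)\,ds$ satisfy
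\[
\big|(q_0,X_{\ell_1}\cdots X_{\ell_d}F-P_{\ell_1}\cdots P_{\ell_d}F)_Q\big|\leq m^{C(d+1)-m}\big(\|F\|_Q+|F|_\delta\big)
\]
for $0\leq d\leq m$ and all $\ell_1,\dots,\ell_d\in\{1,2,3\}$.
\end{lem}

\begin{proof}
Let $\varpi(\sigma)=(\sigma(1-\sigma))^{4r+10}$. For a polynomial $\pi$ of degree less than $m$, Markov's inequality on $[0,1]$ gives $\|\pi'\|_\infty\leq2m^2\|\pi\|_\infty$. Hence $|\pi|\geq\|\pi\|_\infty/2$ on an interval of length $1/(4m^2)$, and so $\|\pi\|_\infty^2\leq m^C\int_0^1\pi^2\varpi$.

Let $\pi_\ell$ be the polynomial of degree less than $m$ with $\int_0^1\sigma^j\pi_\ell\varpi\,d\sigma=\delta_{j\ell}$ for $0\leq j<m$. Then $\int_0^1\pi_\ell^2\varpi=\pi_\ell^{(\ell)}(0)/\ell!\leq m^C\|\pi_\ell\|_\infty$, and therefore $\|\pi_\ell\|_\infty\leq m^C$. We define
\[
w_\ell(h\sigma^2)=\frac{\pi_\ell(\sigma)\varpi(\sigma)}{2c_\ell h^{(\ell+1)/2}}\qquad(0\leq\sigma\leq1),
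\]
and $w_\ell=0$ elsewhere. The order of vanishing of $\varpi$ and Markov's inequality give the stated regularity and bound. In particular $|w_\ell(s)|\leq m^Cs$. By construction, $\int_0^hc_js^{(j-1)/2}w_\ell\,ds=\delta_{j\ell}$ for $j<m$. Lemma \ref{weight}(ii) and (\ref{exp}) now give
\[
\|X_\ell g\|_K\leq m^C\|g\|_K,\qquad\|X_\ell(\chi g)-\chi P_\ell g\|_K\leq m^{-m}|g|_{\delta/2}.
\]
Put $g_i=P_{\ell_{i+1}}\cdots P_{\ell_d}F$. By (\ref{cauchy}), $|g_i|_{\delta/2}\leq(Cm^2)^d|F|_\delta$. We have
\[
X_{\ell_1}\cdots X_{\ell_d}F-\chi g_0=X_{\ell_1}\cdots X_{\ell_d}\big((1-\chi)F\big)+\sum_{i=1}^dX_{\ell_1}\cdots X_{\ell_{i-1}}\big(X_{\ell_i}(\chi g_i)-\chi P_{\ell_i}g_i\big).
\]
The result follows, since $\|(1-\chi)F\|_K\leq Ce^{-cm^2}\|F\|_Q$ and $|(q_0,g)_Q|\leq C\|g\|_K$.
\end{proof}

\section{Estimates for One Pulse of the Heat Transfer Coefficient}

Here we show that, if the real output $y$ is small for every short pulse of $\beta$, then the trace $f$ is small on an open set.

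A \emph{slot} is an interval $I=(t_I,t_I+L)$. A \emph{pulse} on $I$ is a real function $\beta\in C_c^\infty(I)$ with $\|\beta\|_{C^r}=\max_{i\leq r}\|\beta^{(i)}\|_\infty\leq1$. Given $f^\flat\in L^2(I;Q)$, let $f_\beta$ be the solution of
\[
f_\beta=f^\flat-N*(\beta f_\beta)\quad\text{on }I.
\]
By (\ref{volt}), if $f^\flat$ is the trace of an adjoint state whose coefficient equals $\alpha_0$ on $I$, then $f_\beta$ is the trace obtained by inserting the pulse. Fix $\psi\in C_c^\infty(1,2)$ with $\psi\geq0$ and $\int\psi=1$, and put $\psi_I(t)=h^{-1}\psi((t-t_I)/h)$. We define
\begin{equation}\label{etaF}
\eta=\sup_{\beta\text{ pulse on }I}\|(q_0,f_\beta)_Q\|_{L^1(I)},\qquad F=\int_I\psi_If^\flat\,dt,\qquad\Lambda=\|f^\flat\|_{L^2(I;Q)}+|F|_\delta,
\end{equation}
and we assume that $\Lambda$ is finite.

\begin{lem}\label{words}
For $0\leq d\leq m$ and $\ell_1,\dots,\ell_d\in\{1,2,3\}$,
\[
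|(q_0,P_{\ell_1}\cdots P_{\ell_d}F)_Q|\leq C^mm^{C(d+1)}\big(\eta+m^{-m}\Lambda\big).
\]
\end{lem}

\begin{proof}
Put $\eta'=\eta+m^{-m}\Lambda$. Since $\|F\|_Q\leq m^C\Lambda$, Lemma \ref{extract} allows us to replace each $P_\ell$ by $X_\ell$. The case $d=0$ follows by taking $\beta=0$, so let $d\geq1$.

\textbf{Step 1.} For a pulse $\beta$, the operator $g\mapsto N*(\beta g)$ has norm at most $C\sqrt L\leq m^{-2}$ on $L^2(I;Q)$. Hence $(q_0,f_{\zeta\beta})_Q=\sum_{j\geq0}(-\zeta)^jY_j(\beta)$ for $-1\leq\zeta\leq1$, where
\[
Y_d(\beta)(t_0)=\int_{I^d}\cK(t_0,\dots,t_d)\beta(t_1)\cdots\beta(t_d)\,dt_1\cdots dt_d,
\]
\[
\cK=\mathbf 1_{\{t_0>t_1>\dots>t_d\}}\big(q_0,N(t_0-t_1)\cdots N(t_{d-1}-t_d)f^\flat(t_d)\big)_Q\in L^1(I^{d+1}).
\]
The terms with $j>m$ have total norm at most $m^{-m}\Lambda$ in $L^1(I)$. As $\zeta\beta$ is also a pulse, the remaining polynomial in $\zeta$ has norm at most $\eta'$ on $[-1,1]$. Expanding it in Chebyshev polynomials, we see that its coefficients have norm at most $C^m\eta'$. By homogeneity,
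\[
\|Y_d(\beta)\|_{L^1(I)}\leq C^m\eta'\|\beta\|_{C^r}^d\qquad\forall\beta\in C_c^\infty(I).
\]

\textbf{Step 2.} Let $\widetilde\cK$ be the sum of the kernels obtained from $\cK$ by permuting $t_1,\dots,t_d$. The polarization formula gives
\begin{equation}\label{polar}
\Big|\int_{I^{d+1}}\widetilde\cK\prod_{i=0}^d\beta_i(t_i)\,dt\Big|\leq(2d)^dC^m\eta'\prod_{i=0}^d\|\beta_i\|_{C^r}
\end{equation}
for complex functions $\beta_i\in C_c^\infty(I)$. The factor $2^d$ comes from separating real and imaginary parts.

\textbf{Step 3.} Let
\[
W(t_0,\dots,t_d)=w_{\ell_1}(t_0-t_1)\cdots w_{\ell_d}(t_{d-1}-t_d)\psi_I(t_d).
\]
On its support we have $t_I+L-h\geq t_0\geq\dots\geq t_d\geq t_I+h$. Therefore
\[
\int\widetilde\cK W\,dt=\int\cK W\,dt=(q_0,X_{\ell_1}\cdots X_{\ell_d}F)_Q .
\]
Each variable occurs in at most two factors of $W$. So the mixed derivatives of order at most $r+2$ in each variable are bounded by $m^{C(d+1)}$, and the Fourier coefficients of $W$ on $I^{d+1}$ satisfy
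\[
|\widehat W_\nu|\leq m^{C(d+1)}\prod_{i=0}^d(1+|\nu_i|)^{-r-2}.
\]
Take $\chi_I\in C_c^\infty(I)$ equal to $1$ on $[t_I+h,t_I+L-h]$, with $\|\chi_I\|_{C^r}\leq m^C$. Then
\[
W=\sum_{\nu\in\mathbb Z^{d+1}}\widehat W_\nu\prod_{j=0}^d\chi_I(t_j)e^{2\pi i\nu_jt_j/L},
\]
and the $j$-th factor has $C^r$ norm at most $m^C(1+|\nu_j|)^r$. We apply (\ref{polar}) to each term and sum over $\nu$.
\end{proof}

To recover $F$ from these numbers we need the following separation hypothesis.

\medskip
\noindent\textbf{(H)} \emph{There are a point $x_0$ with $q_0(x_0)\neq0$ and a finite family $\Phi=(\varphi_1,\varphi_2,\dots)$ in $\cF$ such that}
\[
\{x\in K:\Phi(x)=\Phi(x_0)\}=Gx_0,\qquad\ker d\Phi(x_0)=T_{x_0}(Gx_0).
\]
When $G$ is trivial, this says that $\Phi$ is an immersion at $x_0$ and distinguishes $x_0$ from the other points of $K$. We normalize $\Phi(x_0)=0$ and $|\Phi|\leq1$ on $K$.

\begin{lem}\label{moments}
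Assume (H). There is an open neighbourhood $\cU$ of $x_0$ in $\Sigma$ such that, for all $d\geq0$ and all real $G$-invariant $F$ with $|F|_\delta<\infty$,
\[
\|F\|_{L^2(\cU)}\leq C^{d+1}\max_{|\nu|\leq d}|(q_0,\Phi^\nu F)_Q|+Ce^{-cd}|F|_\delta .
\]
\end{lem}

\begin{proof}
We may assume $|F|_\delta=1$ and $q_0(x_0)>0$. Let $\mu$ be the maximum in the statement and let $l$ be the rank of $d\Phi(x_0)$. Choose $l$ components $\varphi$ of $\Phi$ with independent differentials at $x_0$, and complete them to analytic coordinates. The orbits of points near $x_0$ have dimension at least $\dim Gx_0=n-1-l$. They lie in the level sets of $\varphi$, which have this same dimension. So, near $x_0$, $F$ is a function of $\varphi$ alone.

Let $T_j$ be the Taylor polynomial of degree $j$ of this function. By Cauchy's inequalities, the absolute values of its coefficients add up to at most $C^{j+1}$, and $|F-T_j(\varphi)|\leq Ce^{-j}$ on a fixed open neighbourhood $U$ of $x_0$ on which $q_0\geq c$. By invariance we may replace $U$ by $GU$. Then (H) gives $|\Phi|^2\geq c$ on $K\setminus U$. For a sufficiently large fixed integer $k_0$, the polynomial
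\[
\Pi_j=T_j(\varphi)(1-|\Phi|^2)^{k_0j}
\]
is therefore bounded by $Ce^{-j}$ on $K\setminus U$.

Take $j=\lfloor d/(2k_0+1)\rfloor$. Then $\Pi_j$ has degree at most $d$ in $\Phi$, and
\[
\int_Uq_0F^2(1-|\Phi|^2)^{k_0j}\leq|(q_0,\Pi_jF)_Q|+Ce^{-j}\leq C^{j+1}\mu+Ce^{-j}.
\]
Let $\cU$ be the part of $U$ where $(1-|\Phi|^2)^{k_0}>e^{-1/2}$. Enlarging $C$ and using Young's inequality, we get $\|F\|_{L^2(\cU)}^2\leq C^{j+1}\mu^2+Ce^{-j/2}$.
\end{proof}

\begin{prop}\label{probe}
Assume (H), and let $f^\flat$ be real and $G$-invariant. Then
\[
\|F\|_{L^2(\cU)}\leq m^m\eta+e^{-cm}\Lambda .
\]
\end{prop}

\begin{proof}
Let $d=\lfloor c_*m\rfloor$, with $c_*>0$ small, and let $|\nu|\leq d$. By Corollary \ref{algebra}, multiplication by $\Phi^\nu$ is a linear combination of products of at most $Cd$ of the operators $P_1,P_2,P_3$. The absolute values of the coefficients add up to at most $C^d$. If $c_*$ is small enough, independently of $m$, Lemma \ref{words} gives
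\[
|(q_0,\Phi^\nu F)_Q|\leq m^{m/2}\eta+m^{-m/2}\Lambda .
\]
We conclude with Lemma \ref{moments}.
\end{proof}

\section{Null Controllability of the System $\mathbf{S^\lambda}$}

The best pulse in Proposition \ref{probe} depends on the adjoint state, and every pulse perturbs the later ones. We now construct one function $\beta$ that serves all states.

Assume (H). Fix a non-empty open set $\omega\subset\Sigma$ whose closure $Z$ lies in $\cU$. We use the following result of \cite[Theorem 2]{FGGP}. In a smooth bounded domain, with a Robin coefficient in $L^\infty$ of the lateral boundary, the heat equation can be driven to zero in any time $\tau\leq1$ by an $L^2$ source supported in a given interior ball. The cost is at most $e^{C/\tau}$, where $C$ depends only on the domain, the ball and a bound for the coefficient.

\begin{lem}\label{robust}
If $0<\tau\leq1$ and $\|\beta\|_{C^1}\leq1$, then $\|p(2\tau)\|_H\leq e^{C/\tau}\|f\|_{L^2((\tau,2\tau)\times\omega)}$.
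\end{lem}

\begin{proof}
Put $\check\alpha(t)=\alpha_0+\beta(2\tau-t)$. By duality, it suffices to drive any $u_0\in H$ to zero in time $\tau$, for the coefficient $\check\alpha$, by an additional flux in $L^2((0,\tau)\times\omega)$ of norm at most $e^{C/\tau}\|u_0\|_H$. By the energy estimate, the free solution satisfies $\|u(t_1)\|_V\leq C\tau^{-1/2}\|u_0\|_H$ at some $t_1<\tau/2$. We start the control at that time.

Push the boundary outwards over a small disc compactly contained in $\omega$, to obtain a fixed smooth domain $\widetilde\Omega\supsetneq\Omega$. Give the new part of the boundary the Robin coefficient $\check\alpha(t)$, and extend $u(t_1)$ to $H^1(\widetilde\Omega)$. By the result just quoted, a source in a ball of $\widetilde\Omega\setminus\overline\Omega$ produces a solution $\widetilde u$ with $\widetilde u(\tau)=0$, at cost $e^{C/\tau}$.

Let $\zeta$ be a smooth cut-off equal to $1$ near the closure of $\widetilde\Omega\setminus\Omega$. We choose it with $\partial\zeta/\partial n=0$ on $\partial\widetilde\Omega$, and so that its support meets $\Gamma$ only in $\omega$. Let $\varrho$ be smooth with $\partial\varrho/\partial n=1$ on $\partial\widetilde\Omega$. Then $\zeta e^{\check\alpha\varrho}\widetilde u$ solves a heat equation with homogeneous Neumann condition, source in $L^2$ and initial value in $H^1$. So its norm in $L^2(t_1,\tau;H^2(\widetilde\Omega))$ is at most $e^{C/\tau}\|u_0\|_H$. The restriction of $\widetilde u$ to $\Omega$ is the required solution, and the additional flux is $-(\partial\widetilde u/\partial n+\check\alpha\widetilde u)|_\omega$.
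\end{proof}

The next lemma shows that the trace stays near its maximum during a time much longer than a slot.

\begin{lem}\label{persist}
Let $1/m\leq\tau\leq1$, and let $\beta$ be continuous, with $|\beta|\leq1$ and $\beta=0$ on $[0,\tau]$. Put $M=\max_{[\tau,2\tau]}\|f(t)\|_Z=\|f(t^*)\|_Z$. If $M\geq e^{-m}\|p_0\|_H$, there is an interval $J\subset[\tau,2\tau]$ of length $m^{-10}$ on which
\[
\|f(t)-f(t^*)\|_Z\leq M/2 .
\]
\end{lem}

\begin{proof}
By (\ref{Nbound}) and (\ref{volt}), $f$ is continuous on $[\tau,2\tau]$ with values in $Q$, and
\begin{equation}\label{fsup}
\|f(t)\|_Q\leq C\tau^{-1/4}\|p_0\|_H\leq m\|p_0\|_H .
\end{equation}
Take a smooth function $0\leq\theta\leq1$ with $\theta(s)=1$ for $s\leq m^{-5}/2$, $\theta(s)=0$ for $s\geq m^{-5}$, and $|\theta^{(i)}|\leq(Cm^6)^i$ for $i\leq m$. It is obtained by convolving a step function with $m$ mollifiers of width $cm^{-6}$. Write
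\[
f=g-(\theta N)*(\beta f),\qquad g(t)=\gamma e^{-tA}p_0-((1-\theta)N)*(\beta f)(t).
\]
Lemma \ref{weight}(ii) gives $\|f(t)-g(t)\|_Z\leq Cm^{-5/2}M$. By (\ref{Nbound}), Cauchy's inequalities and (\ref{fsup}), we have $\|g^{(m)}(t)\|_Q\leq(Cm^6)^m\|p_0\|_H$ on $[\tau,2\tau]$.

Let $J'\subset[\tau,2\tau]$ be an interval of length $m^{-7}$ containing $t^*$, and let $\pi$ be the Taylor polynomial of $g$ at $t^*$ of degree $m-1$. On $J'$ we have $\|g-\pi\|_Q\leq(C/m)^m\|p_0\|_H$, and hence $\|f-\pi\|_Z\leq M/10$. Markov's inequality gives $\|\pi'\|_Z\leq3m^9M$ on $J'$. On a subinterval of length $m^{-10}$ containing $t^*$, we thus have $\|f(t)-f(t^*)\|_Z\leq M/5+3M/m\leq M/2$.
\end{proof}

\begin{prop}\label{stage}
Assume (H). For each $r\geq1$ there is $\tau^{(r)}\in(0,1)$ with the following property. For $0<\tau\leq\tau^{(r)}$ there exists $\beta\in C_c^\infty(\tau,2\tau)$, with $\|\beta\|_{C^r}\leq1$, such that
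\begin{equation}\label{onestage}
\|p(2\tau)\|_H\leq\exp(\tau^{-3/2})\|y\|_{L^1(\tau,2\tau)}+e^{-1/\tau}\|p_0\|_H\qquad\forall p_0\in H_G .
\end{equation}
\end{prop}

\begin{proof}
Let $m\geq1/\tau$, to be fixed at the end. Let $E\subset H_G$ be spanned by the invariant eigenfunctions of $A$ with eigenvalue at most $m^3$. By Weyl's bound, $\dim E\leq Cm^{3n/2}$. Consider the slots $I_j=(\tau+(j-1)L,\tau+jL)$, for $1\leq j\leq\tau/L$. We proceed in three steps.

\textbf{Step 1.} We choose the pulses $\beta_j$ on $I_j$ in chronological order, together with positive definite quadratic forms $\fq_j$ on $E$. We begin with $\fq_0(p_0)=m^{-4m}\|p_0\|_H^2$. Suppose that $\beta_1,\dots,\beta_{j-1}$ have been chosen. Let $\eta_j(p_0)$ be the supremum of $\|y\|_{L^1(I_j)}$ over all pulses on $I_j$.

We call $I_j$ \emph{passive} if $\eta_j(p_0)^2\leq\fq_{j-1}(p_0)$ for all $p_0\in E$. In that case we put $\beta_j=0$ and $\fq_j=\fq_{j-1}$.

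Otherwise we call $I_j$ \emph{active}. There are then $p_0^*\in E$ and a pulse $\beta_j$ whose output $y^*$ satisfies $\|y^*\|_{L^1(I_j)}^2>\fq_{j-1}(p_0^*)$. We keep this pulse and put
\[
l_j(p_0)=\int_{I_j}y(t)\operatorname{sign}y^*(t)\,dt,\qquad\fq_j=\fq_{j-1}+l_j^2 .
\]
The functional $l_j$ is linear, so
\[
\det\fq_j=\Big(1+\sup_{E\setminus\{0\}}\frac{l_j^2}{\fq_{j-1}}\Big)\det\fq_{j-1}\geq2\det\fq_{j-1}.
\]

Let $\beta=\sum\beta_j$. Later pulses do not change earlier outputs. Hence the output of this $\beta$ satisfies, for every $j$,
\begin{equation}\label{qbound}
\fq_j(p_0)\leq m^{-4m}\|p_0\|_H^2+\|y\|_{L^1(\tau,2\tau)}^2\leq C\|p_0\|_H^2 .
\end{equation}
Comparing the first and the last determinant, we find that the number of active slots is at most
\[
\dim E\cdot\log_2(Cm^{4m})\leq m^{2n+1}.
\]

\textbf{Step 2.} Let $p_0\in E$, and let $M$ be as in Lemma \ref{persist}. We claim that
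\begin{equation}\label{Mbound}
M\leq2m^m\|y\|_{L^1(\tau,2\tau)}+e^{C/\tau-cm}\|p_0\|_H .
\end{equation}
We may assume $M\geq e^{-m}\|p_0\|_H$. The interval $J$ of Lemma \ref{persist} contains at least $m^{-10}/L-2>m^{2n+1}$ slots, so it contains a passive slot $I_j$. On that slot $\beta=0$, and we may use (\ref{etaF}) with $f^\flat=f$. By (\ref{qbound}), (\ref{fsup}) and Lemma \ref{analytic},
\[
\eta=\eta_j(p_0)\leq m^{-2m}\|p_0\|_H+\|y\|_{L^1(\tau,2\tau)},\qquad\Lambda\leq m^Ce^{C/\tau}\|p_0\|_H .
\]
Since $F$ is an average of values of $f$ on $J$,
\[
M/2\leq\|F\|_Z\leq\|F\|_{L^2(\cU)}+e^{-cm^2}m\|p_0\|_H .
\]
Proposition \ref{probe} now gives (\ref{Mbound}).

\textbf{Step 3.} As $e_Z=1$ on $\omega$, Lemma \ref{robust} and (\ref{Mbound}) yield
\begin{equation}\label{lowfreq}
\|p(2\tau)\|_H\leq e^{C/\tau}\big(m^m\|y\|_{L^1(\tau,2\tau)}+e^{-cm}\|p_0\|_H\big)\qquad\forall p_0\in E.
\end{equation}
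If $p_0\in H_G$ is orthogonal to $E$, then $\|p(\tau)\|_H\leq e^{-\tau m^3}\|p_0\|_H$, and so
\[
\|p(2\tau)\|_H+\|y\|_{L^1(\tau,2\tau)}\leq Ce^{-m^2}\|p_0\|_H .
\]
By linearity, (\ref{lowfreq}) holds on all of $H_G$, with a larger $C$. Take $m=\lceil C_1/\tau\rceil$, where $C_1\geq1$ and $cC_1\geq C+1$. For small $\tau$ we have $e^{C/\tau}m^m\leq\exp(\tau^{-3/2})$, which proves (\ref{onestage}).
\end{proof}

\begin{thm}\label{flux}
Let $\Sigma\subset\Gamma_1$ be an open real-analytic part of $\Gamma$, and let $q_0\in C_c(\Sigma)$. Let $G$ be a compact group of isometries preserving $\Omega$, $\Gamma_1$, $\Sigma$ and $q_0$, and assume (H). Given $T,\alpha_0,\varepsilon>0$ and an integer $k\geq0$, there are a positive $\alpha\in C^\infty[0,T]$ with $\|\alpha-\alpha_0\|_{C^k}\leq\varepsilon$ and a constant $C_T$ for which (\ref{obs}) holds. For this $\alpha$, problem (\ref{Pl}) is solvable if and only if $u_0\in H_G$, and then it has a solution with
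\[
\|\lambda\|_{L^\infty(0,T)}\leq C_T\|u_0\|_H .
\]
\end{thm}

\begin{proof}
We may assume $\varepsilon<\alpha_0$. Put $\tau_j=j^{-3/2}$ and $t_j=2\sum_{i\geq j}\tau_i$. Choose $j_0$ with $t_{j_0}\leq T$ and $\tau_{j_0}\leq\min(\varepsilon,\tau^{(k+1)})$. For $j\geq j_0$, choose integers $r_j\geq k+1$ tending to infinity so slowly that $\tau_j\leq\tau^{(r_j)}$.

On $[t_{j+1},t_j]$, let $\beta$ be the translate of the function that Proposition \ref{stage} gives for $(r_j,\tau_j)$. Put $\beta=0$ elsewhere. Integration gives $\|\beta\|_{C^{r_j-1}}\leq\tau_j$ on $[t_{j+1},t_j]$. Thus every derivative of $\beta$ tends to zero at $t=0$. So $\beta\in C^\infty[0,T]$ and $\|\beta\|_{C^k}\leq\varepsilon$.

The norm $\|p(t)\|_H$ is non-increasing, and (\ref{onestage}) reads
\[
\|p(t_j)\|_H\leq\exp(j^{9/4})\|y\|_{L^1(t_{j+1},t_j)}+\exp(-j^{3/2})\|p(t_{j+1})\|_H .
\]
By iteration,
\[
\|p(T)\|_H\leq\sum_{j\geq j_0}\exp\Big(j^{9/4}-\sum_{i=j_0}^{j-1}i^{3/2}\Big)\|y\|_{L^1(t_{j+1},t_j)}.
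\]
The inner sum grows like $j^{5/2}$, so the exponentials are bounded. This proves (\ref{obs}) for $\alpha(t)=\alpha_0+\beta(T-t)$. The remaining assertions follow from Lemma \ref{dual} and Proposition \ref{obstr}(i).
\end{proof}

\begin{cor}\label{local}
Suppose that $n-1$ functions of $\cF$ have independent differentials at a point $x_1\in\Sigma$. For $n=2$ it suffices that the curvature has non-zero derivative at $x_1$. Let $q_0\not\equiv0$ be continuous and supported in a sufficiently small neighbourhood of $x_1$. Then there is $\alpha$ as in Theorem \ref{flux} for which (\ref{Pl}) is solvable for every $u_0\in H$.
\end{cor}

\begin{proof}
These functions form a chart near $x_1$. So (H) holds, with $G$ trivial, at any point where $q_0\neq0$.
\end{proof}

\section{Control of the System $\mathbf{S^b}$ by the External Temperature}

In this section $\Sigma=\Gamma_1$ is a real-analytic connected component of $\Gamma$, $q_0=1$, and $G$ is the group of all isometries of $\R^n$ that preserve $\Gamma_1$. This group is compact and fixes the centroid of $\Gamma_1$. Our task is to verify (H).

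We use the following rigidity property.

\medskip
\noindent\textbf{(R)} \emph{If two parametrizations $X,X'$ of open subsets of $\Gamma_1$, defined on the same connected set, have the same first and second fundamental forms, then $X'=R\circ X$ for some $R\in G$.}

\medskip
Indeed, the uniqueness part of Bonnet's theorem provides an isometry $R$ of $\R^n$ with $X'=R\circ X$. The compact connected analytic hypersurfaces $R\Gamma_1$ and $\Gamma_1$ share an open subset, so they coincide.

We say that $\cF$ has \emph{full rank} if $n-1$ of its elements have independent differentials at some point.

\begin{lem}\label{rank}
(i) If $\kappa$ has a critical point at which its Hessian has simple non-zero eigenvalues, then $\cF$ has full rank.

(ii) If $n=2$, then $\cF$ has full rank or $\Gamma_1$ is a circle.

(iii) If $n=3$, then $\cF$ has full rank or $\Gamma_1$ is a surface of revolution.
\end{lem}

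\begin{proof}
(i) In normal coordinates at the critical point, $\kappa=\kappa(0)+\frac12\sum\mu_ix_i^2+O(|x|^3)$. Put $\varphi_1=\kappa$ and $\varphi_{j+1}=\nabla\kappa\cdot\nabla\varphi_j$. By induction, $\partial_i\varphi_j=\mu_i(2\mu_i)^{j-1}x_i+O(|x|^2)$. Hence
\[
\det(\partial_i\varphi_j)_{1\leq i,j\leq n-1}=\prod_i\mu_ix_i\prod_{i<j}(2\mu_j-2\mu_i)+O(|x|^n),
\]
which does not vanish identically.

(ii) If the rank is not full, $\kappa$ is constant.

(iii) Suppose that the rank is not full. If $\kappa$ is constant, $\Gamma_1$ is a sphere by Alexandrov's theorem. Otherwise we work near a point where $\nabla\kappa\neq0$, shrinking the neighbourhood when necessary. There $|\nabla\kappa|^2$ and $\cS\nabla\kappa\cdot\nabla\kappa$ are functions of $\kappa$. So there are analytic coordinates $(\sigma,\theta)$ in which $\kappa=\kappa(\sigma)$ and the metric is $d\sigma^2+J(\sigma,\theta)^2d\theta^2$, with $J>0$. Let $s_{ij}$ be the entries of $\cS$ in the frame $(\partial_\sigma,J^{-1}\partial_\theta)$. Then $s_{11}$ and $s_{22}=\kappa-s_{11}$ depend only on $\sigma$. The Codazzi and Gauss equations are
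\begin{equation}\label{GC}
(J^2s_{12})_\sigma=0,\qquad s_{22}'=\frac{(s_{12})_\theta}{J}+(s_{11}-s_{22})\frac{J_\sigma}J,\qquad J_{\sigma\sigma}+(s_{11}s_{22}-s_{12}^2)J=0 .
\end{equation}
We claim that, after a change of the variable $\theta$, both $J$ and $s_{12}$ are independent of $\theta$.

Suppose first that $s_{12}\equiv0$. Then $s_{11}\not\equiv s_{22}$, since otherwise the second equation would make $\kappa$ constant. So $J_\sigma/J$ depends only on $\sigma$, and the claim follows.

Suppose now that $s_{12}\not\equiv0$. By the first equation we may choose $\theta$ so that $s_{12}=J^{-2}$. The other two become
\begin{equation}\label{pinney}
2(1/J)_\theta=s_{22}'J^2-\tfrac12(s_{11}-s_{22})(J^2)_\sigma,\qquad J_{\sigma\sigma}+s_{11}s_{22}J=J^{-3}.
\end{equation}
Let $v_1>0$ and $v_2$ be solutions of $v''+s_{11}s_{22}v=0$ with Wronskian $1$. By Pinney's formula \cite{Pi}, the second equation in (\ref{pinney}) gives $J^2=B_\theta(v_1,v_2)$, where $B_\theta$ is a positive definite quadratic form of determinant $1$ that depends continuously on $\theta$. By the first equation, the functions $(1/J)_\theta(\cdot,\theta)$ lie in a fixed space of dimension at most three. Hence the functions
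\[
1/J(\cdot,\theta)=v_1^{-1}B_\theta(1,\xi)^{-1/2},\qquad\xi=v_2/v_1,
\]
lie in a fixed space of dimension at most four. Here $\xi$ is a local coordinate. Distinct forms $B$ of determinant $1$ give polynomials $B(1,\xi)$ with distinct roots in the upper half-plane. The functions $B(1,\xi)^{-1/2}$ then have distinct singularities, so they are linearly independent. Thus $B_\theta$ takes at most four values, and by continuity it is constant. This proves the claim.

By (R), all small translations in $\theta$ extend to elements of $G$. So $G$ is an infinite closed subgroup of $O(3)$, and it contains the rotations about some axis.
\end{proof}

\begin{lem}\label{separation}
Hypothesis (H) holds if $\Gamma_1$ is a sphere, if $\cF$ has full rank, or if $n=3$ and $\Gamma_1$ is a surface of revolution.
\end{lem}

\begin{proof}
For a sphere, $G$ is transitive and we take $\Phi=0$. In the full rank case, let $\varphi=(\varphi_1,\dots,\varphi_{n-1})$ have independent differentials somewhere. For a surface of revolution other than a sphere, let $\varphi=\varphi_1=\kappa$, which is not constant by Alexandrov's theorem. In these two cases put
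\[
\Phi=\big(\varphi_i,\ \nabla\varphi_i\cdot\nabla\varphi_j,\ \cS\nabla\varphi_i\cdot\nabla\varphi_j\big)_{i,j}.
\]
By Sard's theorem and compactness, the image of $\varphi$ contains a ball $D$ of regular values. The set $\varphi^{-1}(D)$ has finitely many components $O_1,O_2,\dots$, each fibred over $D$. The fibre is one point in the full rank case, and one parallel circle for a surface of revolution. Therefore $\Phi=\Psi_i\circ\varphi$ on $O_i$, with $\Psi_i$ analytic on $D$.

We claim that, if $\Psi_i\equiv\Psi_1$, some $R\in G$ maps $O_1$ onto $O_i$. In the full rank case, $\Psi_i$ determines both fundamental forms of $O_i$ in the chart $\varphi$. For a surface of revolution, $s_{12}=0$, and $\Psi_i$ determines $d\sigma=d\kappa/|\nabla\kappa|$, $s_{11}$ and $s_{22}$. The second equation in (\ref{GC}), in which $s_{11}\not\equiv s_{22}$, then determines $J(\sigma)$ up to a constant factor, which we absorb in $\theta$. In both cases (R) gives $R\in G$ mapping an open part of $O_1$ into $O_i$. Since $\varphi\circ R=\varphi$, it maps $O_1$ onto $O_i$.

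Choose $x_0\in O_1$ such that $\Psi_i(\varphi(x_0))\neq\Psi_1(\varphi(x_0))$ whenever $\Psi_i\not\equiv\Psi_1$. This excludes only finitely many proper analytic subsets of $D$. By the claim, the fibre of $\Phi$ through $x_0$ is $Gx_0$. Finally, $\ker d\Phi(x_0)$ contains $T_{x_0}(Gx_0)$ by invariance. It is zero in the full rank case and tangent to the parallel circle in the other, so the two spaces are equal.
\end{proof}

\begin{thm}\label{main}
Let $\Gamma_1$ be a real-analytic connected component of $\Gamma$, and suppose that its group $G$ of Euclidean isometries preserves $\Omega$. If $n\geq4$, suppose also that the mean curvature of $\Gamma_1$ has a critical point at which its Hessian has simple non-zero eigenvalues.

Given $T,\alpha_0,\varepsilon>0$ and an integer $k\geq0$, there are a positive $\alpha\in C^\infty[0,T]$ with $\|\alpha-\alpha_0\|_{C^k}\leq\varepsilon$ and a constant $C$ such that the following holds for all $u_0\in L^2(\Omega)$ and $b_*\in\R$. Problem (\ref{Pb}) has a solution if and only if $u_0\circ R=u_0$ for all $R\in G$, and in that case it has a solution with
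\[
\|b-b_*\|_{L^\infty(0,T)}\leq C\|u_0-b_*\|_H .
\]
In particular, if $\Gamma_1$ has no symmetry, every initial temperature can be driven exactly to $b_*$ at time $T$.
\end{thm}

\begin{proof}
By Lemmas \ref{rank} and \ref{separation}, (H) holds with $q_0=1$. We apply Theorem \ref{flux} to the initial value $u_0-b_*$ and put $b=b_*-\lambda/\alpha$.
\end{proof}

The dual statement says that the total heat content, a single function of time, determines the final temperature in a stable way.

\begin{cor}
Under the hypotheses of Theorem \ref{main}, suppose that $G$ is trivial. Then every solution of (\ref{Sb}) with $b=0$ and heat transfer coefficient $\alpha(T-t)$ satisfies
\[
\|u(T)\|_H\leq C\int_0^T\Big|\frac d{dt}\int_\Omega u(x,t)\,dx\Big|\,dt .
\]
\end{cor}

\begin{proof}
Such a solution is an adjoint state, and $\frac d{dt}\int_\Omega u\,dx=-\alpha(T-t)y(t)$. We apply (\ref{obs}).
\end{proof}

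\begin{rem}
The condition imposed for $n\geq4$ is open and dense, in the $C^4$ topology, among compact analytic hypersurfaces. It is open because non-degenerate critical points persist. For density, write $\Gamma_1$ as a graph over its tangent plane at a maximum of $\kappa$, and add a small homogeneous quartic polynomial times a cut-off. Up to sign, the quadratic part of $\kappa$ changes by the Laplacian of this polynomial, which is an arbitrary small quadratic form. We then approximate by an analytic hypersurface.
\end{rem}

\begin{rem}
Corollary \ref{local} allows any measurable partition of the boundary away from $\Sigma$, whereas Theorem \ref{main} requires $\Gamma_1$ to be a whole component of $\Gamma$. We leave open problem (\ref{Pb}) when $\Gamma_1$ and $\Gamma_2$ meet or when $\Gamma_1$ is only $C^\infty$, and also the case of a flux $\lambda(t)q_0$ acting on $\Gamma_2$. The extra hypothesis of Theorem \ref{main} cannot simply be deleted in all dimensions, as the next example shows.
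\end{rem}

\begin{exa}
In suitable dimensions, for instance $n=16$, there is a homogeneous quartic polynomial $\phi$, with $|\phi|\leq1$ on the unit sphere, whose regular level sets on the sphere form a non-homogeneous isoparametric family \cite{OT,FKM}. That is, they are parallel hypersurfaces with constant principal curvatures, and no subgroup of $O(n)$ is transitive on them. Let
\[
\Omega=\{\rho\theta:\ |\theta|=1,\ 0\leq\rho<2+\phi(\theta)\},\qquad\Gamma_1=\Gamma .
\]
The boundary is connected and analytic. Since $\Omega=-\Omega$, the group $G$ lies in $O(n)$ and preserves $\phi$.

Outside the cones over the two singular level sets, which have codimension at least two, we use coordinates $(\rho,\sigma,\xi)$. Here $\xi$ runs over a fixed regular level set and $\sigma$ is the signed spherical distance from it. These three directions are mutually orthogonal. The densities of the volume and of the surface measure on $\Gamma$ do not depend on $\xi$, because the principal curvatures are constant. Hence the average $\Pi$ over $\xi$ is an orthogonal projection in $H$ and in $Q$. It maps $V$ into $V$, is symmetric for every $a_\alpha$, and fixes the constants.

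If $u$ solves (\ref{Sb}), then $u-\Pi u$ solves (\ref{Sb}) with $b=0$. As in Proposition \ref{obstr}(i), problem (\ref{Pb}) can therefore be solved only if $\Pi u_0=u_0$, whatever $\alpha\in C^1[0,T]$ is. Now take $x_1=\theta_1/2$, with $\theta_1$ in a regular level set. The function $u_0=\dist(\cdot,Gx_1)$ is $G$-invariant, but $\Pi u_0\neq u_0$.
\end{exa}

\begin{thebibliography}{99}

\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al, C. Szepesv\'ari, Improved algorithms for linear stochastic bandits, Adv. Neural Inf. Process. Syst. 24 (2011), 2312--2320.

\bibitem{AS} A. A. Agrachev, A. V. Sarychev, Navier--Stokes equations: controllability by means of low modes forcing, J. Math. Fluid Mech. 7 (2005), 108--152.

\bibitem{ACU} F. Alabau-Boussouira, P. Cannarsa, C. Urbani, Exact controllability to eigensolutions for evolution equations of parabolic type via bilinear control, arXiv:2105.05732.

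\bibitem{An} S. B. Angenent, Nonlinear analytic semiflows, Proc. Roy. Soc. Edinburgh Sect. A 115 (1990), 91--107.

\bibitem{BG} M. van den Berg, P. B. Gilkey, Heat content asymptotics of a Riemannian manifold with boundary, J. Funct. Anal. 120 (1994), 48--71.

\bibitem{BGT} C. M. Bollo, C. M. Gariboldi, D. A. Tarzia, Neumann boundary optimal control problems governed by parabolic variational equalities, arXiv preprint, March 2021.

\bibitem{Bo} V. Boulard, Generic non-vanishing of Dirichlet eigenfunction averages and absence of symmetries, arXiv:2606.11787.

\bibitem{DL} R. Dautray, J.-L. Lions, Mathematical Analysis and Numerical Methods for Science and Technology, Vol. 5, Springer, 1992.

\bibitem{DPU} A. Duca, E. Pozzoli, C. Urbani, On the small-time bilinear control of a nonlinear heat equation: global approximate controllability and exact controllability to trajectories, arXiv:2407.10521.

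\bibitem{EPS} J. Escher, J. Pr\"uss, G. Simonett, A new approach to the regularity of solutions for parabolic equations, in: Evolution Equations, Lecture Notes in Pure and Appl. Math. 234, Dekker, 2003, 167--190.

\bibitem{FR} H. O. Fattorini, D. L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension, Arch. Rational Mech. Anal. 43 (1971), 272--292.

\bibitem{FGGP} E. Fern\'andez-Cara, M. Gonz\'alez-Burgos, S. Guerrero, J.-P. Puel, Null controllability of the heat equation with boundary Fourier conditions: the linear case, ESAIM Control Optim. Calc. Var. 12 (2006), 442--465.

\bibitem{FKM} D. Ferus, H. Karcher, H.-F. M\"unzner, Cliffordalgebren und neue isoparametrische Hyperfl\"achen, Math. Z. 177 (1981), 479--502.

\bibitem{FI} A. V. Fursikov, O. Yu. Imanuvilov, Controllability of Evolution Equations, Lecture Notes Series 34, Seoul National University, 1996.

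\bibitem{GT} C. M. Gariboldi, D. A. Tarzia, Convergence of boundary optimal control problems with restrictions in mixed elliptic Stefan-like problems, Adv. Differ. Equ. Control Process. 1 (2008), 113--132.

\bibitem{Kh} A. Y. Khapalov, Mobile Point Sensors and Actuators in the Controllability Theory of Partial Differential Equations, Springer, 2017.

\bibitem{LR} G. Lebeau, L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, Comm. Partial Differential Equations 20 (1995), 335--356.

\bibitem{LM} J.-L. Lions, B. Malgrange, Sur l'unicit\'e r\'etrograde dans les probl\`emes mixtes paraboliques, Math. Scand. 8 (1960), 277--286.

\bibitem{MT} J.-L. Menaldi, D. A. Tarzia, A distributed parabolic control with mixed boundary conditions, Asymptot. Anal. 52 (2007), 227--241.

\bibitem{Mi} L. Miller, A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups, Discrete Contin. Dyn. Syst. Ser. B 14 (2010), 1465--1485.

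\bibitem{OT} H. Ozeki, M. Takeuchi, On some types of isoparametric hypersurfaces in spheres I, T\^ohoku Math. J. 27 (1975), 515--559.

\bibitem{Pi} E. Pinney, The nonlinear differential equation $y''+p(x)y+cy^{-3}=0$, Proc. Amer. Math. Soc. 1 (1950), 681.

\end{thebibliography}

\end{document}
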